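# Gradient Descent: A Short Proof of Robustness to Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang et al. bounded the worst-case error of gradient descent (GD) on smooth Polyak-Łojasiewicz functions when an adversary with a limited budget alters the gradients. Their bound has one term linear in the budget and one quadratic term, and the longest part of their proof estimates the latter in four regimes. We give a short proof of the whole theorem by showing that the quadratic term is unnecessary once the learning rate starts to decay. A single induction bounds the effect of corruption by a constant times the final learning rate times the total corruption.

## 1. Introduction

In the adversarial GD (Adv-GD) framework of Chang et al. [2], an adversary perturbs each gradient, subject to a bound $b(n)$ on the $l^p$ norm of the sizes of the first $n$ perturbations. For smooth functions with bounded gradients that satisfy the Polyak-Łojasiewicz (PL) condition, their main result [2, Theorem 5] bounds the error by a quadratic polynomial in $b(n)$ with decaying coefficients.

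In this work, we reprove that theorem with the same assumptions and learning rates, over its full range of parameters. The contributions are the following:

- We show that one corrupted step adds an error at most linear in the corruption, however large the corruption is. (See Appendix A.)
- We accumulate these errors by an induction that does not involve $p$. (See Section A.1.)
- We obtain the theorem with quadratic coefficient zero in the decaying phase, which implies all four of its cases. (See Section 3.)

### 1.1. Motivation

The only earlier proof we know of is the original one. It unrolls a recursion with a linear and a quadratic forcing term, and evaluates the products of contraction factors over three ranges of indices. Hölder's inequality, with two pairs of conjugate exponents, then gives weighted maxima and power sums. These are estimated case by case, the sums by comparison with integrals.

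Two observations replace this analysis. First, the assumptions force the optimization error to be bounded, and a quantity bounded by both a constant and a quadratic is bounded by a linear function. Second, the learning rate never shrinks faster than the error contracts. Only the unweighted sum of the corruptions then remains to be estimated.

### 1.2. Related Work

Linear convergence of GD under the PL condition goes back to Polyak [11]. Our first inequality, (4), is the usual descent estimate for inexact gradients. It is essentially the starting point of [2], and versions appear in [1, 4]. We derive it in full. The constant learning rate phase is handled by the standard geometric sum, as in [2, 4]. Learning rates whose contraction factors telescope are used in [8] and [2].

It is known that a gradient bound, together with strong convexity or the PL condition, bounds the optimization error. Hazan and Kale [6] use this to bound the initial error. It also underlies the objection to assuming bounded gradients on all of $\mathbb R^d$ [9, 10]. We apply it at every iteration to remove the quadratic forcing term, a use we have not seen elsewhere.

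Our induction is in the spirit of Chung's lemma [3] and its generalization by Jiang et al. [7]. Those results concern a prescribed forcing sequence, whereas here only its norm is known. Finally, Gösgens and Van Parys [5] obtain guarantees linear in an $l^2$ corruption budget, for nonsmooth convex functions and with new step size schedules. None of these results is invoked in our proof.

## 2. Gradient Descent under a Corruption Budget

We first recall the setting of [2]. Let $\mathcal X\subset\mathbb R^d$ be compact, and let $f:\mathcal X\to\mathbb R$ be differentiable, with gradient $\mathbf g$ and a minimizer $\mathbf x^*$. Starting from $\mathbf x_0$, the iterates are

$$\mathbf x_k=\mathbf x_{k-1}-\eta_k\big(\mathbf g(\mathbf x_{k-1})+\boldsymbol\xi_k\big),\qquad k=1,2,\dots,\tag{1}$$

where the adversary chooses $\boldsymbol\xi_k\in\mathbb R^d$. As in [2], the iterates are understood to lie in $\mathcal X$, where $f$ and $\mathbf g$ are defined (see also Remark 7).

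**Corruption Measure:** Fix $q\ge1$ and put $c_k=\|\boldsymbol\xi_k\|_{l^q}$. Writing $\|\cdot\|$ for the Euclidean norm and $a^+=\max\{a,0\}$, we have

$$\|\boldsymbol\xi_k\|\le d_q\,c_k,\qquad d_q=d^{(\frac12-\frac1q)^+}.\tag{2}$$

**Budget Constraint:** Fix $p\ge1$ and a positive non-decreasing sequence $b$. Corruptions are *admissible* up to time $n$ if $\|(c_k)_{k=1}^m\|_{l^p}\le b(m)$ for every $m\le n$.

**Performance Measure:** The minimax error $r_n$ is the supremum of $f(\mathbf x_n)-f(\mathbf x^*)$ over admissible corruptions.

**Definition 1 (PL Condition)** *For $\alpha>0$, the function $f$ is $\alpha$-PL if $\|\mathbf g(\mathbf x)\|^2\ge\alpha(f(\mathbf x)-f(\mathbf x^*))$ for all $\mathbf x\in\mathcal X$.*

**Definition 2 (Smoothness)** *For $\beta>0$, the function $f$ is $\beta$-smooth if $f(\mathbf x')\le f(\mathbf x)+\langle\mathbf g(\mathbf x),\mathbf x'-\mathbf x\rangle+\frac\beta2\|\mathbf x'-\mathbf x\|^2$ for all $\mathbf x,\mathbf x'\in\mathcal X$.*

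## 3. Minimax Error Bounds

The next statement is Theorem 5 of [2], followed by the stronger form (3) that our proof gives. We write $\wedge$ for the minimum. Implied constants depend only on $\alpha,\beta,\gamma,\omega$.

**Theorem 3 (Finite Time Error of Adv-GD)** Let $f$ be $\alpha$-PL and $\beta$-smooth, with $\|\mathbf g\|\le\gamma$ on $\mathcal X$. Fix $\omega\ge1$, and set

$$\eta_k=\frac2\alpha\Big(1-\Big(\frac k{k+1}\Big)^\omega\Big)\wedge\frac1\beta,\qquad n_0=\min\Big\{k\ge1:\frac2\alpha\Big(1-\Big(\frac k{k+1}\Big)^\omega\Big)\le\frac1\beta\Big\}.$$

Then, for every $n\ge1$,

$$\boxed{r_n\le A_n\big(f(\mathbf x_0)-f(\mathbf x^*)\big)+B_{p,n}\,b(n)+C_{p,n}\,b(n)^2,}$$

with nonnegative coefficients as follows.

- For $n<n_0$: $A_n=(1-\frac\alpha{2\beta})^n$ and $B_{p,n}=0$. Also $C_{p,n}\le\frac{d_q^2}{2\beta}$ if $p\le2$, and $C_{p,n}\le\frac{d_q^2}\alpha$ if $p>2$.
- For $n\ge n_0$: $A_n\in\mathcal O(n^{-\omega})$, $B_{p,n}\in\mathcal O(d_qn^{-1/p})$, and

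$$C_{p,n}\in\begin{cases}\mathcal O(d_q^2n^{-(\omega\wedge2)}),&p\le2,\\ \mathcal O(d_q^2n^{-\omega}),&p>2,\ \omega<1+2/p,\\ \mathcal O(d_q^2n^{-\omega}(\log n)^{1-2/p}),&p>2,\ \omega=1+2/p,\\ \mathcal O(d_q^2n^{-1-2/p}),&p>2,\ \omega>1+2/p.\end{cases}$$

In fact, with $L=\gamma\big(1+\sqrt{\beta/(2\alpha)}\big)$, for $n\ge n_0$ one may take

$$\boxed{A_n\le\Big(\frac{n_0}{n+1}\Big)^\omega,\qquad B_{p,n}=\frac{2\omega L}\alpha\,d_q\,n^{-1/p},\qquad C_{p,n}=0.}\tag{3}$$

The proof is in Appendix A. The following consequence of (3) contains [2, Corollary 6], which is the case $\omega=2$.

**Corollary 4 (The Case $p=1$)** For $p=1$ and every $\omega\ge1$,

$$r_n\in\mathcal O\Big(\frac{f(\mathbf x_0)-f(\mathbf x^*)}{n^\omega}+\frac{d_q\,b(n)}n\Big).$$

Thus $r_n\to0$ whenever $b(n)=o(n)$. For $\omega=1$, the bound in [2] gives this conclusion only when $b(n)=o(\sqrt n)$.

**Remark 5** *Proposition 10 of [2] shows that the coefficients obtained there cannot be lowered for arbitrary nonnegative solutions of the one-step recursion. This is consistent with (3). Such solutions can be arbitrarily large, whereas the error of GD never exceeds $\gamma^2/\alpha$.*

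**Remark 6** *Theorem 5 of [2] leaves the constant in $B_{p,n}$ unspecified. Ours is larger than the one computed in its proof, since it also pays for the quadratic term. For $p=1$, that proof gives the coefficient $\gamma d_q\eta_n$, and Lemma 8 below gives $Ld_q\eta_n$.*

**Remark 7** *Suppose that $f$ and the smoothness inequality extend to points $\mathbf x'\notin\mathcal X$. Then the last iterate may be allowed to leave $\mathcal X$, by using (4) in place of (5) at the last step. For $n\ge n_0$, this gives $C_{p,n}=\beta d_q^2\eta_n^2/2\in\mathcal O(d_q^2n^{-2})$, which still meets all four rates. Nothing changes for $n<n_0$.*

## 4. Conclusion

We proved the Adv-GD error bound of [2] from a linear one-step estimate and a comparison of consecutive learning rates. The four regimes of the quadratic coefficient need no separate treatment, because that coefficient can be taken to be zero. Consequently, every $\omega\ge1$ tolerates every budget $b(n)=o(n^{1/p})$. We have not addressed the question of matching lower bounds raised in [2].

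## Appendix A. Proof of Theorem 3

Fix admissible corruptions, and write

$$y_k=f(\mathbf x_k)-f(\mathbf x^*)\ge0,\qquad\rho_k=1-\frac{\alpha\eta_k}2,\qquad A_n=\prod_{k=1}^n\rho_k.$$

The definition of $\eta_k$ gives $0<\rho_k<1$ and $\beta\eta_k\le1$. For $k<n_0$ we have $\eta_k=1/\beta$. For $k\ge n_0$ we have $\rho_k=(\frac k{k+1})^\omega$, since $\frac k{k+1}$ increases with $k$.

Abbreviate $\mathbf g=\mathbf g(\mathbf x_{k-1})$. Smoothness and (1) give

$$\begin{aligned}y_k-y_{k-1}&\le-\eta_k\langle\mathbf g,\mathbf g+\boldsymbol\xi_k\rangle+\tfrac\beta2\eta_k^2\|\mathbf g+\boldsymbol\xi_k\|^2\\&=-\eta_k\big(1-\tfrac{\beta\eta_k}2\big)\|\mathbf g\|^2-\eta_k(1-\beta\eta_k)\langle\mathbf g,\boldsymbol\xi_k\rangle+\tfrac\beta2\eta_k^2\|\boldsymbol\xi_k\|^2.\end{aligned}$$

The first term on the last line is at most $-\frac{\alpha\eta_k}2y_{k-1}$, by $\beta\eta_k\le1$ and the PL condition. Put $t_k=\eta_k\|\boldsymbol\xi_k\|$. Since $\|\mathbf g\|\le\gamma$, we obtain

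$$y_k\le\rho_ky_{k-1}+(1-\beta\eta_k)\gamma t_k+\tfrac\beta2t_k^2.\tag{4}$$

The PL condition at the new iterate also gives $y_k\le\|\mathbf g(\mathbf x_k)\|^2/\alpha\le\gamma^2/\alpha$. The minimum of two nonnegative numbers is at most their geometric mean, so

$$y_k-\rho_ky_{k-1}-\gamma t_k\ \le\ \frac{\beta t_k^2}2\wedge\frac{\gamma^2}\alpha\ \le\ \gamma\sqrt{\frac\beta{2\alpha}}\;t_k.$$

That is,

$$\boxed{y_k\le\rho_ky_{k-1}+L\eta_k\|\boldsymbol\xi_k\|.}\tag{5}$$

The next lemma accumulates this recursion.

**Lemma 8** *For every $n\ge1$,*

$$\boxed{y_n\le A_ny_0+L\eta_n\sum_{k=1}^n\|\boldsymbol\xi_k\|.}\tag{6}$$

### A.1. Proof of Lemma 8

We claim that $\rho_n\eta_{n-1}\le\eta_n$ for $n\ge2$. If $n<n_0$, the two learning rates are equal and $\rho_n<1$. If $n\ge n_0$, then $\eta_{n-1}\le\frac2\alpha\big(1-(\frac{n-1}n)^\omega\big)$ and the convexity of $s\mapsto s^\omega$ give

$$\rho_n\eta_{n-1}\le\frac2\alpha\cdot\frac{n^\omega-(n-1)^\omega}{(n+1)^\omega}\le\frac2\alpha\cdot\frac{(n+1)^\omega-n^\omega}{(n+1)^\omega}=\eta_n.$$

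For $n=1$, (6) is (5). For $n\ge2$, (5) and the induction hypothesis yield

$$y_n\le A_ny_0+L\rho_n\eta_{n-1}\sum_{k=1}^{n-1}\|\boldsymbol\xi_k\|+L\eta_n\|\boldsymbol\xi_n\|,$$

and the claim gives (6). ∎

### A.2. The Coefficients in Theorem 3

- Let $n\ge n_0$. Then

$$A_n\le\prod_{k=n_0}^n\Big(\frac k{k+1}\Big)^\omega=\Big(\frac{n_0}{n+1}\Big)^\omega,\qquad\eta_n\le\frac{2\omega}{\alpha(n+1)},\qquad\sum_{k=1}^n\|\boldsymbol\xi_k\|\le d_q\,n^{1-1/p}\,b(n).$$

  The second estimate follows from Bernoulli's inequality, and the third from (2) and the power mean inequality. Substituting them in (6) gives the coefficients (3), and hence every rate stated for $n\ge n_0$.

- Let $n<n_0$. For all $k\le n$ we have $\eta_k=1/\beta$ and $\rho_k=\rho:=1-\frac\alpha{2\beta}$, so the middle term of (4) vanishes. Iterating (4) and using (2),

$$y_n\le\rho^ny_0+\frac{d_q^2}{2\beta}\sum_{k=1}^n\rho^{n-k}c_k^2.$$

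  If $p\le2$, the sum is at most $\sum_{k\le n}c_k^2\le b(n)^2$. If $p>2$, we use $c_k\le b(n)$ to bound it by $b(n)^2/(1-\rho)=\frac{2\beta}\alpha b(n)^2$. Thus $A_n=\rho^n$, $B_{p,n}=0$, and $C_{p,n}$ can be taken to be $\frac{d_q^2}{2\beta}$ or $\frac{d_q^2}\alpha$, respectively.

Taking the supremum over admissible corruptions completes the proof of Theorem 3. ∎
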